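# Lot Sizing with Production Ramping: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of single-item lot sizing with time-invariant production limits $\ell$ and $u$ and a time-invariant ramping limit $\delta\le u-\ell$. For arbitrary linear objectives there is a dichotomy. If $\delta=u-\ell$, then the convex hull of the feasible solutions has an extended formulation of polynomial size. For every fixed generator with $\delta<u-\ell$, optimization is NP-hard, and there are demands for which every linear extended formulation of the $n$-period convex hull has size $2^{\Omega(n/\log n)}$. This holds whether ramping up, ramping down or both are limited. With both limits the problem is strongly NP-hard.

Under nonspeculative (Wagner–Whitin) costs the two directions differ. The ramp-up problem is polynomial for every generator. With a ramp-down limit, minimizing total inventory is NP-hard for one fixed generator, although only the demand varies over time. Finally, the uncapacitated Wagner–Whitin model with nonnegative, time-varying setup and holding costs becomes strongly NP-hard when the smoothing constraint $|p_t-p_{t-1}|\le 1$ is added.

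**Keywords:** Ramping, lot sizing, production smoothing, unit commitment, storage, extended formulation, computational complexity

## 1 Introduction

This paper concerns a single generator (or machine) with a limited rate of change, whose output can be stored to meet later demand. Polynomial algorithms and compact convex hull formulations are known for ramping without inventory, and for inventory with constant capacity but without ramping. We show that neither survives when the two features are combined, and we identify the cases that remain tractable under the classical cost assumption of lot sizing when only ramping up is limited.

We use the generator model of Damcı-Kurt et al. (2016). For indices we write $[a,b]=\{j\in\mathbb Z:a\le j\le b\}$. A *generator* is a rational vector $(\ell,\bar u,u,\delta)$. Its output lies between $\ell$ and $u$ while it operates, $\bar u$ is its start-up and shut-down limit, and $\delta$ is its ramping limit. As in that paper, we assume

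(A1) $0\le\ell\le\bar u\le u$,

(A2) $0<\delta\le u-\ell$.

Let $d\in\mathbb Q^n_+$ be the demand. In period $t$, the continuous variables $p_t$ and $I_t$ are the production and the closing inventory. The binary variables $x_t$, $s_t$ and $z_t$ indicate operation, start-up and shut-down. With $x_0=p_0=I_0=0$, the constraints for $t\in[1,n]$ are

$$\ell x_t\le p_t\le ux_t,\tag{1a}$$
$$s_t-z_t=x_t-x_{t-1},\qquad s_t+z_t\le1,\qquad x_t,s_t,z_t\in\{0,1\},\tag{1b}$$
$$I_t=I_{t-1}+p_t-d_t,\qquad I_t\ge0,\tag{1c}$$
$$p_t-p_{t-1}\le\bar us_t+\delta x_{t-1},\tag{1d}$$
$$p_{t-1}-p_t\le\bar uz_t+\delta x_t.\tag{1e}$$

Let $\mathcal L^{UD}(d)$ be the set defined by (1a)–(1e). The *ramp-up set* $\mathcal L^U(d)$ omits (1e), and the *ramp-down set* $\mathcal L^D(d)$ omits (1d). Each set is a finite union of polytopes. We minimize

$$\sum_{t=1}^n\left(c_tp_t+h_tI_t+f_tx_t+f^s_ts_t+f^z_tz_t\right).\tag{2}$$

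An *arbitrary* objective may have coefficients of either sign. The costs are *nonspeculative* if $c_t+h_t\ge c_{t+1}$ for all $t$, where $c_{n+1}=0$. Table 1 lists our results.

Table 1: Complexity of lot sizing with ramping.

| Objective | Generator | $\mathcal L^U$ | $\mathcal L^D$ | $\mathcal L^{UD}$ |
|---|---|---|---|---|
| arbitrary | any with $\delta=u-\ell$ | polynomial | polynomial | polynomial |
| arbitrary | each fixed one with $\delta<u-\ell$ | NP-hard | NP-hard | strongly NP-hard |
| nonspeculative | part of the input | polynomial | NP-hard | strongly NP-hard |
| $\sum_tI_t$ | $(100,106,106,1)$ | polynomial | NP-hard | NP-hard |

For the second row we also prove unconditional exponential lower bounds on the size of convex hull formulations.

### 1.1 Motivation

Damcı-Kurt et al. (2016) give the two-period convex hull and multi-period facets for ramping without inventory. Later inequalities are due to Pan and Guan (2016) and Tian et al. (2026), among others. The single-generator problem is polynomial (Frangioni and Gentile, 2006), and its convex hull has a polynomial-size extended formulation, even with minimum up and down times (Knueven et al., 2018).

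Lot sizing without ramping is equally well understood. It is polynomial without capacities (Wagner and Whitin, 1958), with a constant capacity (Florian and Klein, 1971), and with a constant minimum lot in addition (Hellion et al., 2012). Pochet and Wolsey (1993) give a compact linear program for constant capacity, and Constantino (1996) studies the polytope with start-ups. The classical hardness proofs use time-varying capacities and show only weak NP-hardness (Florian et al., 1980, Bitran and Yanasse, 1982).

Damcı-Kurt et al. point out that ramping constraints also express production smoothing, as discussed by Silver (1967) and Pekelman (1975). They note the absence of a polyhedral study of smoothing in lot sizing. The same combination arises when a generator is coupled with energy storage. Since both ingredients are tractable, one might expect a compact description of the combined polytope. We show that none exists in general, however mild the ramping limit. We are not aware of an earlier complexity result for model (1).

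Inventory also breaks a symmetry. Without it, ramp-down results follow from ramp-up results by reversing time. With inventory and nonspeculative costs, the ramp-up problem is polynomial and the ramp-down problem is NP-hard.

Section 2 proves the lower bounds that hold for every generator with $\delta<u-\ell$. Section 3 proves hardness under nonspeculative costs. Section 4 treats the polynomial cases.

## 2 Faces of the Lot-Sizing Polytope with Ramping

Lot-sizing algorithms split the horizon at periods with zero inventory. A tight ramping constraint prevents this split. If $I_t=0$ and $p_t-p_{t+1}=\delta$, then (1c) gives

$$I_{t-1}+I_{t+1}=d_t-d_{t+1}-\delta .$$

Thus the value of $I_{t-1}$ passes through the empty period. It changes sign and is shifted by an amount that depends on the demand. Our constructions repeat this step and let the on/off decisions select the shifts.

### 2.1 Subset Sum Polytopes as Projections of Faces

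**Theorem 1.** *Fix a generator with $\delta<u-\ell$, and let $\mathcal L$ be $\mathcal L^U$, $\mathcal L^D$ or $\mathcal L^{UD}$. Given $a\in\mathbb Z^m_+$ and $b\in\mathbb Z_+$, one can compute in polynomial time a demand $d$ on $n=20(m+2)$ periods such that a face of $\operatorname{conv}(\mathcal L(d))$, projected onto $m$ of the variables $x_t$, equals*
$$\operatorname{conv}\{v\in\{0,1\}^m:a^\top v=b\}.$$

*Proof.* Let $\eta=\min\{\delta,u-\ell-\delta\}>0$. Define the five-period profile

$$\mu(\theta)=\begin{cases}(\ell,\ \ell,\ \ell+\theta,\ \ell+\delta+\theta,\ \ell)&\text{for }\mathcal L^U,\\ (\ell,\ \ell,\ \ell+\delta+\theta,\ \ell+\theta,\ \ell)&\text{for }\mathcal L^D,\\ (\ell,\ \ell+\delta,\ \ell+\delta+\theta,\ \ell+\theta,\ \ell)&\text{for }\mathcal L^{UD}.\end{cases}$$

In each case, $\mu(\theta)$ satisfies the production and ramping limits of the model if and only if $0\le\theta\le\eta$. It begins and ends at $\ell\le\bar u$, so such profiles and idle periods can be concatenated in any order. Let $T$ be the sum of the entries of $\mu(0)$, let $\alpha$ be the sum of its first three entries, and let $\beta=T-\alpha\ge0$.

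Divide the horizon into *groups* $j\in[0,m+1]$. Each group consists of four *slots* of five periods. We define the face in five steps. Each step sets to equality some inequalities that are valid on the face obtained before it.

*Step 1.* Set $s_t=z_t=0$ in the last four periods of every slot and in the first period of slot 3. Set $s_t+z_t=1$ in the first periods of slots 2 and 4. Then $x$ is constant on each slot, and in each group the generator operates either in slots 2 and 3 or in slots 1 and 4. Let $v_j$ be the value of $x$ in slot 2 of group $j$.

*Step 2.* Number the periods of a slot from 1 to 5, and let $\bar x$ be its value of $x$. In every slot set $p_1=p_5=\ell\bar x$, together with

- $p_2=\ell\bar x$ and $p_4-p_3=\delta\bar x$ for $\mathcal L^U$;
- $p_2=\ell\bar x$ and $p_3-p_4=\delta\bar x$ for $\mathcal L^D$;
- $p_2-p_1=\delta\bar x$ and $p_3-p_4=\delta\bar x$ for $\mathcal L^{UD}$.

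The production in the slot is now $\bar x\mu(0)+\theta(0,0,1,1,0)$, where the linear function $\theta=p_3-\mu_3(0)\bar x$ satisfies $0\le\theta\le\eta\bar x$.

*Step 3.* Set $\theta=\eta\bar x$ in slots 1 and 3. Let $\theta_j$ be the sum of the values of $\theta$ in slots 2 and 4 of group $j$. Exactly one of these two slots operates, so $0\le\theta_j\le\eta$.

We now specify the demand. Group $j$ has parameters $0\le e^1_j\le2\eta$ and $0\le e^0_j\le\eta$. Its only demands are in its periods 8, 18 and 20, and they equal

$$\alpha+e_j^1,\qquad T+2\eta+e_j^0-e_j^1,\qquad \beta+\eta-e_j^0 .$$

All three are nonnegative. Let $y_j$ be the inventory at the end of group $j$, with $y_{-1}=0$. Table 2 follows by adding up production and demand.

Table 2: Inventory in the demand periods of group $j$.

| $v_j$ | period 8 | period 18 | period 20 ($=y_j$) |
|---|---|---|---|
| 1 | $y_{j-1}+\theta_j-e^1_j$ | $y_{j-1}+2\theta_j+\beta-e^0_j$ | $y_{j-1}+2\theta_j-\eta$ |
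| 0 | $y_{j-1}+\beta+2\eta-e^1_j$ | $y_{j-1}+\theta_j-e^0_j$ | $y_{j-1}+2\theta_j-\eta$ |

The period-18 entry of the first row is at least $y_j$. The period-8 entry of the second row is at least $y_{j-1}$. Hence, on the current face, $I\ge0$ is equivalent to

$$y_j\ge0,\qquad y_{j-1}+\theta_j\ge e^1_jv_j+e^0_j(1-v_j),\qquad j\in[0,m+1].\tag{3}$$

*Step 4.* Set the second inequality of (3) to equality for every $j$. Then

$$\theta_j=e_j^{v_j}-y_{j-1},\qquad y_j=2e_j^{v_j}-\eta-y_{j-1}.\tag{4}$$

Let $\epsilon=\eta/\big(8(1+b+\sum_ia_i)\big)$, and choose

$$e_0^0=e_0^1=\tfrac34\eta,\qquad e^0_{m+1}=e^1_{m+1}=\tfrac34\eta+\tfrac12(-1)^m\epsilon b,$$
$$e_j^0=\eta,\qquad e_j^1=\eta+\tfrac12(-1)^j\epsilon a_j,\qquad j\in[1,m].$$

By induction, (4) gives

$$y_j=\frac\eta2+(-1)^j\epsilon\sum_{i=1}^ja_iv_i\quad(j\in[0,m]),\qquad y_{m+1}=(-1)^m\epsilon\Big(b-\sum_{i=1}^ma_iv_i\Big).\tag{5}$$

*Step 5.* Set $y_{m+1}=0$.

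By (5), every feasible point of the final face satisfies $\sum_{i=1}^ma_iv_i=b$. Conversely, take a binary solution of this equation, choose $v_0$ and $v_{m+1}$ arbitrarily, and define $\theta$ and $y$ by (4). Then $|y_j-\eta/2|\le\eta/8$ for $j\in[0,m]$. Therefore $\theta_0=3\eta/4$, $|\theta_j-\eta/2|\le3\eta/16$ for $j\in[1,m]$, and $|\theta_{m+1}-\eta/4|\le3\eta/16$. All $\theta_j$ lie between $0$ and $\eta$ and (3) holds, so we obtain a feasible point of the face. A face is the convex hull of the feasible points it contains, which completes the proof. □

### 2.2 Complexity and Size of Formulations

The size of a linear extended formulation is its number of inequalities. The size of a semidefinite one is the order of its matrix. Passing to a face or to a projection does not increase the minimum size. We use two published results.

- There is a family of $N$-node graphs of bounded degree whose stable set polytopes need linear extended formulations of size $2^{\Omega(N/\log N)}$ (Göös et al., 2018, Theorem 1 and the remark after it).
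- There is a family of $N$-node graphs whose stable set polytopes need semidefinite extended formulations of size $2^{N^{\Omega(1)}}$ (Lee et al., 2015).

The passage from stable sets to a single equation below is standard; see Pokutta and Van Vyve (2013) and Avis and Tiwary (2015) for reductions of this kind.

**Corollary 1.** *Fix a generator with $\delta<u-\ell$, and let $\mathcal L$ be $\mathcal L^U$, $\mathcal L^D$ or $\mathcal L^{UD}$.*

1. *Minimizing an arbitrary linear objective over $\mathcal L(d)$ is NP-hard.*
2. *For infinitely many $n$ there is a demand $d$ such that every linear extended formulation of $\operatorname{conv}(\mathcal L(d))$ has size $2^{\Omega(n/\log n)}$.*
3. *The same holds for semidefinite extended formulations, with the bound $2^{n^{\Omega(1)}}$.*

*Proof.* For part 1 we reduce from SUBSET SUM. Let $\varphi_i$ be the sum of the slacks of the inequalities used in Step $i$. At a feasible point, the first nonzero value among $\varphi_1,\dots,\varphi_5$ is positive.

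Each vertex of $\operatorname{conv}(\mathcal L(d))$ is a vertex of the polytope obtained by fixing $x$, so it has polynomial encoding length. We can therefore compute an integer $M$ of polynomial length such that, at every vertex, each $|\varphi_i|$ is zero or lies between $1/M$ and $M$. The function $\sum_i(5M^2)^{5-i}\varphi_i$ vanishes on the final face and is positive at all other vertices. Its minimum is zero if and only if $a^\top v=b$ has a binary solution.

For parts 2 and 3, take a graph with $N$ nodes and edges $\{i_k,j_k\}$, $k\in[1,K]$. Introduce a binary variable $v_i$ for each node and $v'_k$ for each edge. By uniqueness of base-4 expansions, the equation

$$\sum_{k=1}^K4^k\left(v_{i_k}+v_{j_k}+v'_k\right)=\sum_{k=1}^K4^k$$

holds if and only if every bracket equals one. The convex hull of its solutions thus projects onto the stable set polytope. Theorem 1 applies with $n=20(N+K+2)$, which is $O(N)$ for bounded degree and $O(N^2)$ in general. □

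A disjunction over all on/off schedules gives a formulation of size $O(n2^n)$ (Balas, 1998). The exponent in part 2 is therefore optimal up to the logarithmic factor.

**Remark 1.** On the face of Theorem 1, the inventory never exceeds $11u$. Hence Theorem 1 and Corollary 1 persist under any storage capacity of at least $11u$. They also persist under fixed minimum up and down times of at most $\tau$ periods, $\tau\ge5$, with capacity at least $(2\tau+1)u$. To see this, extend $\mu(\theta)$ to $\tau$ periods by appending entries $\ell$. Keep the demands in the third periods of slots 2 and 4 and in the last period of the group. Table 2 is then unchanged. So the compact formulation of Knueven et al. (2018) has no analogue for a generator with storage of this size.

### 2.3 Strong NP-Hardness

The demands in Theorem 1 have many digits. We next show that, with both ramping limits, small data suffice. The following lemma is a form of the theorem of Wojtczak (2018) that subset sum with rational weights is strongly NP-complete. The use of prime denominators is his idea.

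**Lemma 1.** *Fix a rational $\kappa>0$. The following problem is NP-complete. The input consists of integers $a_j,b_j\ge0$ and $N_j\ge1$, $j\in[1,m]$, written in unary, with $\sum_j(a_j+b_j)/N_j\le\kappa$. The question is whether some $v\in\{0,1\}^m$ satisfies*

$$\sum_{j=1}^m(-1)^jg_j=0,\qquad\text{where }g_j=\frac{a_jv_j-b_j}{N_j}.\tag{6}$$

*Proof.* Membership in NP is clear. Take an instance of EXACT COVER BY 3-SETS (Garey and Johnson, 1979) with sets $C_1,\dots,C_r$. Assign to the elements $i$ distinct primes $P_i>r$ of polynomial magnitude. If a selection $v$ covers element $i$ exactly $n_i$ times, then

$$\sum_kv_k\sum_{i\in C_k}\frac1{P_i}-\sum_i\frac1{P_i}=\sum_i\frac{n_i-1}{P_i}.$$

If this sum is zero, then clearing denominators shows that $P_i$ divides $n_i-1$, so $n_i=1$. The converse is immediate.

Each set and each element contributes one term of the form $g_j$, with polynomially bounded data. Place these terms at the even indices, and use $a_j=b_j=0$, $N_j=1$ at the odd ones. Finally, multiply all $N_j$ by a common polynomially bounded integer to meet the bound $\kappa$. □

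We use (6) in the following form. If $\xi_0=0$ and $\xi_j=-\xi_{j-1}-g_j$ for $j\in[1,m]$, then

$$|\xi_j|\le\kappa\ \text{ for all }j,\qquad\text{and}\qquad \xi_m=0\iff(6).\tag{7}$$

Whenever we apply Lemma 1, we put $N_0=N_{m+1}=2$.

**Theorem 2.** *For every fixed generator with $\delta<u-\ell$, minimizing an arbitrary linear objective over $\mathcal L^{UD}(d)$ is strongly NP-hard. The demands and costs can be taken to be polynomially bounded integer multiples of a fixed rational.*

*Proof.* Let $\eta$, $\mu$ and $T>0$ be as in Theorem 1, and apply Lemma 1 with $\kappa=\eta/T$. The horizon consists of windows $R_0,S_1,R_1,\dots,S_m,R_m$. We impose three requirements.

- The generator operates throughout $R_j$ and produces $\ell$, $\ell+\delta$, then $N_j+N_{j+1}$ copies of the pair $(\ell+\delta+\theta_j,\ \ell+\theta_j)$, and then $\ell$. This is feasible exactly when $0\le\theta_j\le\eta$.
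- Window $S_j$ has $5a_j$ periods, on which $x$ has a common value $v_j$. If $v_j=1$, the generator produces $a_j$ copies of $\mu(0)$.
- The inventory is zero in period $n$ and in the periods $t_j$, $j\in[0,m]$, where $t_j$ ends the $N_j$-th pair of $R_j$.

For $j\in[1,m]$, the production in $[t_{j-1}+1,t_j]$ is $\sigma_j+2N_j(\theta_{j-1}+\theta_j)+Ta_jv_j$ for a constant $\sigma_j\ge0$. Put $d_{t_j}=\sigma_j+2N_j\eta+Tb_j$. Let $d_{t_0}$ and $d_n$ be the production in $[1,t_0]$ and in $[t_m+1,n]$, respectively, when $\theta_0=\theta_m=\eta/2$. All other demands are zero.

Write $\theta_j=\eta/2+T\xi_j/2$. The third requirement becomes $\xi_0=\xi_m=0$ and $\xi_j=-\xi_{j-1}-g_j$. By (7), the requirements can be met if and only if (6) has a solution.

It remains to express them by an objective. Let $\varphi_1$ be the sum of $1-x_t$ over the windows $R_j$ and of $s_t+z_t$ over the periods of each $S_j$ after its first. When $\varphi_1=0$, the remaining requirements say that certain valid inequalities are tight. These have the forms $I_t\ge0$, $p_t\ge\ell x_t$ and $\pm(p_t-p_{t-1})\le\delta x_t$, with at most $n$ of the last form. Let $\varphi_2$ be the sum of their slacks. At every feasible point, $\varphi_1$ is a nonnegative integer and $\varphi_2\ge-nu$. Thus $(\lceil nu\rceil+1)\varphi_1+\varphi_2$ is nonnegative, and it vanishes exactly when all requirements hold. □

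## 3 Nonspeculative Costs and Ramp-Down Limits

The objectives in Section 2 are chosen to expose a face. In this section we show that ordinary setup and holding costs already make the problem hard.

### 3.1 Production Smoothing in the Wagner–Whitin Model

Let $\ell=0$, $\bar u=\delta=1$ and $u=n$. Then (1d) and (1e) reduce to $|p_t-p_{t-1}|\le1$. This implies $p_t\le t$, so the capacity imposes no restriction.

**Theorem 3.** *Uncapacitated lot sizing with $|p_t-p_{t-1}|\le1$ and objective $\sum_t(f_tx_t+h_tI_t)$ is NP-hard even if all $d_t$, $f_t$ and $h_t$ are polynomially bounded nonnegative integers.*

*Proof.* Apply Lemma 1 with $\kappa=1/2$. The horizon consists of windows $R_0,S_1,R_1,\dots,S_m,R_m$, each followed by one *closed* period, and one further closed period at the end. Closed periods will have a prohibitive setup cost. We first consider solutions that do not operate in them.

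Let $y_j$ and $y'_j$ be the inventories on entering and on leaving $R_j$, so that $y_0=0$. Let $e_0=1$ and $e_j=N_j$ for $j\in[1,m]$.

*Window $R_j$.* Let $K=N_j+N_{j+1}$. The window has $2K$ periods and the reference profile

$$1,\ 2,\ \dots,\ K,\ K-1+\theta,\ K-2+\theta,\ \dots,\ \theta,\tag{8}$$

which is feasible for $0\le\theta\le1$. Let $t$ be the $(K+N_j)$-th period of the window. The profile produces $\alpha_j+N_j\theta$ up to and including $t$, and $\beta_j+N_{j+1}\theta$ after $t$, for integers $\alpha_j,\beta_j\ge0$. Place demand $\alpha_j+e_j$ in period $t$ and demand $\beta_j$ in the last period of the window.

For any solution, define $\theta=p_t-N_{j+1}$, so that it agrees with (8) in period $t$. The smoothing constraint implies that its production is at most (8) in each period up to $t$, and at least (8) in each period after $t$. Since $I_t\ge0$, we obtain $y_j+N_j\theta\ge e_j$ and $y'_j\ge N_{j+1}\theta$. Eliminating $\theta$ gives

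$$N_{j+1}y_j+N_jy'_j\ge N_{j+1}e_j,\qquad j\in[0,m].\tag{9}$$

*Window $S_j$.* If $a_j=0$, the window is empty and $v_j$ is immaterial. Otherwise it has $2a_j-1$ periods, and $v_j$ is the value of $x$ in the first. The largest possible production in the window is $a_j^2$ if $v_j=1$ and $a_j(a_j-1)$ if $v_j=0$. Place demand $a_j(a_j-1)+b_j$ in the closed period after $S_j$. Then

$$a_jv_j+y'_{j-1}-y_j\ge b_j,\qquad j\in[1,m],\tag{10}$$

with equality when production in $S_j$ is as large as possible.

Place demand 1 in the final period, so that $y'_m\ge1$. All other demands are zero. Adding this inequality to (9) and (10) gives

$$\sum_{j=0}^m(N_j+1)y'_j+\sum_{j=1}^m(N_{j+1}-1)y_j+\sum_{j=1}^ma_jv_j\ \ge\ B:=1+\sum_{j=0}^mN_{j+1}e_j+\sum_{j=1}^mb_j .\tag{11}$$

The variables $y'_j$ and $y_j$ in (11) are closing inventories of distinct closed periods. Take the left side of (11) as the objective, and add a setup cost $B+1$ in each closed period. All data are polynomially bounded nonnegative integers.

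Suppose that a solution costs at most $B$. It does not operate in closed periods, and every inequality summed in (11) is tight. Define $\xi_j=y'_j/N_{j+1}-1/2$. Equality in (9) and (10) gives $\xi_0=0$ and $\xi_j=-\xi_{j-1}-g_j$, while $y'_m=1$ gives $\xi_m=0$. By (7), equation (6) holds.

Conversely, let $v$ satisfy (6), and define $\xi$ as in (7). Use profile (8) with $\theta=1/2+\xi_j$ in $R_j$, and produce as much as $v_j$ permits in $S_j$. Then $y'_j=N_{j+1}(1/2+\xi_j)\ge0$, and $y_j=N_j(1/2-\xi_j)\ge0$ for $j\ge1$. The inventory in all other demand periods is zero. This solution is feasible and costs $B$. □

If production must be integral, dynamic programming over $(t,p_t,I_t)$ solves these instances in polynomial time. The hardness in Theorem 3 thus comes from allowing fractional production.

### 3.2 Minimizing Total Inventory

We now remove all variation over time except in the demand.

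**Theorem 4.** *For the generator $\ell=100$, $\bar u=u=106$, $\delta=1$, minimizing $\sum_tI_t$ over $\mathcal L^D(d)$ is NP-hard. The same holds for $\mathcal L^{UD}(d)$.*

A *stage* with parameter $1\le E\le5$ consists of periods numbered $-100,\dots,4$. Its only demands are

$$d_1=106,\qquad d_3=100+E,\qquad d_4=100.$$

Let $y$ be the inventory on entering the stage, and let $y'=I_4$. Define the *value* of the stage as

$$V=\sum_{t=-100}^4I_t-51y+51y'=50y+52y'+\sum_{t=-100}^0(I_t-y)+I_1+I_2+I_3.\tag{12}$$

All terms on the right are nonnegative, so $V\ge50(y+y')$.

The stage has *type A* if its operating periods are exactly $1,2,4$. It has *type B* if they are exactly $t,3,4$ for some $t\le1$.

**Lemma 2.** *Every solution in $\mathcal L^D(d)$ has the following properties.*

1. *In a stage of type A, $e:=y+y'-(5-E)\ge0$ and $V\ge350-49E+4y'+48e$.*
2. *In a stage of type B, $e:=y+y'-(E-1)\ge0$ and $V\ge52(E-1)+48e$.*
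3. *In any other stage, $V\ge183$.*

*Moreover, for either type and any $y,y'\ge0$ with $e=0$, some schedule of the stage attains the bound and satisfies both ramping limits.*

*Proof.* We consider the three cases in turn.

*Case 1.* From $I_1\ge0$ we get $p_1\ge106-y$, and the ramp-down limit gives $p_2\ge105-y$. Hence $I_3=I_1+p_2-100-E\ge5-E-y$. Also $y'\ge I_3$, because $p_4\ge100$. Thus $e\ge0$. Since $I_2=I_3+100+E$, equation (12) gives

$$V\ge48(y+y')+2(y+I_3)+4y'+100+E\ge350-49E+4y'+48e.$$

For $e=0$, equality is attained by $(p_1,p_2,p_4)=(106-y,\ 105-y,\ 100)$.

*Case 2.* Here $I_1=I_2\le y$. From $I_3\ge0$ we get $p_3\ge100+E-I_2$. The ramp-down limit gives $y'\ge p_4-100\ge E-1-I_2$. Thus $e\ge0$, and

$$V\ge50(y+y')+2(y'+I_2)\ge52(E-1)+50e.$$

For $e=0$, equality is attained by $(p_1,p_3,p_4)=(106,\ 100+E-y,\ 99+E-y)$.

*Case 3.* With at most two operating periods, $y\ge95$. With at least four, $y'\ge89$. If there is no operating period $t\le1$, then $y\ge106$. In each of these situations $V\ge50(y+y')>183$.

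Otherwise there are three operating periods $t_1<t_2<t_3$ with $t_1\le1$. The type is not B, so $t_2\le2$ and $I_2\ge94$. The type is not A, so either $t_1\le0$ and $I_0-y\ge100$, or $(t_1,t_2,t_3)=(1,2,3)$ and $I_3\ge89$. By (12), $V\ge183$. □

*Proof of Theorem 4.* Take a PARTITION instance with positive weights $w_1,\dots,w_m$, scaled so that $\sum_iw_i=10^{-4}$. The horizon consists of the stages

$$F_0,\ C_1,\ C'_1,\ F_1,\ C_2,\ C'_2,\ \dots,\ C_m,\ C'_m,\ F_m,$$

followed by 52 periods without demand. Stages $F_0$ and $F_m$ have parameter $3/2$, and the other $F_i$ have parameter 2. Stage $C_i$ has parameter $E=4+105w_i$, and $C'_i$ has parameter $E'=4-101w_i$.

Let $y^*$ be the inventory on leaving $F_m$. The terms $51(y'-y)$ in (12) telescope, and the inventory in each of the last 52 periods is at least $y^*$. Therefore

$$\sum_tI_t\ge y^*+\sum_{\text{stages}}V.\tag{13}$$

Give $F_0$ and $F_m$ the *target* 26, and the other $F_i$ the target 52. Give the pair $(C_i,C'_i)$ the target $312+208w_i<313$. Let $B$ be the sum of all targets. The *excess* of a stage $F_i$ or of a pair is its total value minus its target.

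By Lemma 2, each $F_i$ has nonnegative excess. Its excess is zero only if it has type B with $e=0$.

Now consider a pair, with values $V,V'$ and with $e,e'$ as in Lemma 2. Let $y_0,y_1,y_2$ be the inventories before, between and after its two stages. Both parameters are within $0.0105$ of 4. So either stage has value at least 153 in type A and at least 155 in type B, plus $48e$ or $48e'$ as appropriate.

*Case 1. Both stages have type B.* Then $V+V'\ge52(E+E'-2)+48(e+e')$. The first term equals the target, so the excess is at least $48(e+e')$.

*Case 2. Both stages have type A.* Since $y_1+y_2\ge5-E'$,

$$V+V'\ge700-49(E+E')+4(5-E')+48(e+e')=312+208w_i+48(e+e').$$

Again the excess is at least $48(e+e')$.

*Case 3. Some stage has neither type.* Then $V+V'\ge183+153$, and the excess is positive.

*Case 4. One stage has type A and the other has type B.* The excess is at least $-5+48(e+e')$, which is positive if $e+e'\ge1/4$. Suppose that $e+e'<1/4$. The identity $y_2-y_0=(y_1+y_2)-(y_0+y_1)$ gives

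$$|y_2-y_0|\ge E+E'-6-(e+e')\ge7/4.$$

Thus $y_0\ge7/4$ or $y_2\ge7/4$. Hence $F_{i-1}$ or $F_i$ has excess at least $50\cdot\frac74-52>35$.

Add to the excess of each pair half the excess of each adjacent $F$-stage. The resulting sum is nonnegative in Cases 1 and 2, and positive in Cases 3 and 4. By (13), $\sum_tI_t\ge B$. Equality requires that $y^*=0$, that every pair fall under Case 1 or 2, that every $F_i$ have type B, and that $e=0$ in every stage.

Under these conditions the inventory on leaving $F_0$ is $1/2$. Pair $i$ changes it by $-206w_i$ in Case 1 and by $+206w_i$ in Case 2. Each intermediate stage $F_i$ maps $y$ to $1-y$, and $F_m$ maps $y$ to $1/2-y$. Therefore $y^*=206\sum_i\sigma_iw_i$, where $\sigma\in\{-1,1\}^m$ corresponds bijectively to the choices between Cases 1 and 2. So a solution of cost $B$ yields a partition.

Conversely, given a partition, choose the corresponding cases and use the schedules in Lemma 2. The inventories before and after each pair are within $0.0206$ of $1/2$. The inventory between its two stages is positive, and $y^*=0$. Leave the last 52 periods idle. The resulting solution belongs to $\mathcal L^{UD}(d)\subseteq\mathcal L^D(d)$ and costs $B$. □

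## 4 Polynomial Cases

In this section the generator is part of the input. Part 1 of the next theorem follows the classical argument of Florian and Klein (1971), and we include it to complete the dichotomy. Part 2 combines that argument with least elements of polyhedra (Cottle and Veinott, 1972). Both parts restrict cumulative production to a set of polynomial size, a viewpoint developed systematically by Mehiri et al. (2026).

**Theorem 5.** *Objective (2) can be minimized in polynomial time in the following cases.*

1. *$\delta=u-\ell$, over any of the three sets, with arbitrary costs. In this case the convex hull has a linear extended formulation of polynomial size.*
2. *Any generator, over $\mathcal L^U(d)$, with nonspeculative costs.*

*In both cases the problem reduces to a shortest path problem in an acyclic network that does not depend on the costs. For a fixed generator, $O(n^4)$ arcs suffice.*

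Let $X_t=\sum_{i\le t}p_i$ and $D_t=\sum_{i\le t}d_i$. Fix $x$, and hence $s$ and $z$. The remaining constraints are $X\ge D$ and bounds $l_t\le p_t\le u_t$, where $l_t\in\{0,\ell\}$ and $u_t\in\{0,\bar u,u\}$. In case 2 we also have $p_{t+1}-p_t\le\delta$ whenever $x_t=x_{t+1}=1$. In case 1, ramping between operating periods is implied by the bounds, and we drop it.

Given a solution, cut the horizon after every period with zero inventory, and call the pieces its *intervals*. For an interval $[a+1,b]$, let $Q_{ab}$ be the polytope of vectors $(p_{a+1},\dots,p_b)$ that satisfy

- their bounds;
- the ramping constraints between periods of the interval;
- the equation $\sum_{t=a+1}^bp_t=D_b-D_a$, unless $b=n$ and the solution has $I_n>0$.

Call the solution *decomposable* if its restriction to each interval is a vertex of $Q_{ab}$.

**Lemma 3.** *Fix $x$ such that the feasible polytope is nonempty. In case 1, every vertex is decomposable. In case 2, there is a decomposable solution whose vector $X$ is componentwise least among all feasible solutions.*

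*Proof.* In case 1, suppose that the restriction to an interval is not a vertex of $Q_{ab}$. Then it can be perturbed in two opposite directions within $Q_{ab}$. Only positive inventories change, so small perturbations are feasible, and the solution is not a vertex.

In case 2, with $X_0=0$, the constraints have the forms

$$X_t\ge D_t,\qquad X_t\ge X_{t-1}+l_t,\qquad X_{t-1}\ge X_t-u_t,\qquad X_t\ge\tfrac12(X_{t-1}+X_{t+1}-\delta).$$

Each right side is nondecreasing in $X$. The feasible set is therefore closed under componentwise minima. Being compact, it has a least element $X$.

Let $[a+1,b]$ be an interval of $X$. Write $Q_{ab}$ in cumulative coordinates, starting from $D_a$. By the same argument, it has a least element $X'$, and a least element is a vertex. We have $X'\le X$ on the interval.

Suppose that they differ, and move $X$ slightly towards $X'$. The restriction stays in $Q_{ab}$, only positive inventories change, and production outside the interval is unchanged. Moreover, $p_{a+1}$ does not increase and, if $b<n$, $p_b$ does not decrease. The ramp-up constraints across the two ends of the interval thus remain satisfied. This contradicts the choice of $X$. □

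The last step fails for a ramp-down limit, which can be violated by lowering $p_{a+1}$ or raising $p_b$. This accounts for the difference between Theorems 4 and 5.

*Proof of Theorem 5.* When (2) is written in terms of $X$, the coefficient of $X_t$ is $c_t+h_t-c_{t+1}$. By Lemma 3, in both cases a feasible instance has an optimal solution that is decomposable.

Consider an interval $[a+1,b]$ of a decomposable solution. Split it into maximal blocks of consecutive periods joined by tight ramping constraints. In case 1 the blocks are single periods. Call a block *free* if none of its bounds is tight. There is at most one free block, because two could be shifted in opposite directions without changing total production. If $Q_{ab}$ has no equation, then there is none.

Outside the free block, each $p_t$ equals one of $0,\ell,\bar u,u$ plus $i\delta$, for an integer $|i|\le n$. A free block of length $k$ produces $\theta,\theta+\delta,\dots,\theta+(k-1)\delta$. Let

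$$\Sigma=\{i_1\ell+i_2\bar u+i_3u+i_4\delta:\ i_1,i_2,i_3\in[0,n],\ i_4\in[-n^2,n^2]\}.$$

For each $t$ in the interval there are $\sigma,\sigma'\in\Sigma$ and $j\in[0,k]$ with

$$X_t=D_a+\sigma+j\theta,\qquad \theta=\frac{D_b-D_a-\sigma'}{k}.\tag{14}$$

If there is no free block, we take $j=0$. As $a,b,j,k,\sigma,\sigma'$ vary, (14) defines a set $\Xi$ of polynomial size, which can be listed in polynomial time.

Build a network with source $(0,0,0,0)$ and nodes $(t,x_t,X_{t-1},X_t)$, where $X_{t-1},X_t\in\Xi$. Join $(t-1,x_{t-1},X_{t-2},X_{t-1})$ to $(t,x_t,X_{t-1},X_t)$ if these values satisfy the constraints of the model in period $t$. The arc determines all variables of period $t$, and its length is their cost.

Every path from the source to layer $n$ is a feasible solution, and every decomposable solution is such a path. A shortest path is therefore optimal. In case 1, every vertex of the convex hull is a path, so the unit flow polytope of the network is an extended formulation.

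Finally, fix the generator and scale it to be integral. We count the candidates for an arc into layer $t$ that a decomposable solution can use. A free block now has $k=O(1)$ periods. Given $a$ and $b$, there are $O(1)$ candidates for $\theta$, since $0\le\theta\le u$ and $k\theta\in D_b-D_a+\mathbb Z$. Hence there are $O(1)$ candidates for each production level in the interval. By (14) and $0\le X_t\le nu$, there are $O(n)$ candidates for $X_t$.

This gives $O(n^3)$ arcs for which $t-1$ and $t$ lie in one interval. If instead they lie in intervals $[a+1,t-1]$ and $[t,b]$, then $X_{t-1}=D_{t-1}$, and there are $O(n^2)$ arcs. The same bound covers $t=1$. Keeping only these arcs leaves $O(n^4)$ in total. □

## 5 Conclusion

For arbitrary linear objectives, lot sizing with a fixed generator has compact convex hull formulations for all demands exactly when $\delta=u-\ell$. Unless P = NP, the same condition characterizes polynomial solvability. Under nonspeculative costs, the ramp-up problem is polynomial for every generator, while a ramp-down limit can make even total inventory NP-hard to minimize. For such costs, the network of Theorem 5 gives a polynomial-size linear program that solves the ramp-up relaxation exactly.

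Our lower bounds concern exact optimization and exact formulations in the worst case. They do not rule out good approximations or cuts that are effective in practice. Two questions remain open. One is to determine, for each fixed generator, whether the ramp-down problem is hard under nonspeculative costs. The other is whether the smoothing model of Theorem 3 remains NP-hard when its setup and holding costs are time-invariant.
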